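\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}{Example}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Non-backtracking spectrum in the presence of tangles:\\
random lifts of Ramanujan graphs and community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trace method yields sharp eigenvalue bounds for sparse random graphs once tangles, that is small subgraphs with several cycles, have been excluded. We obtain sharp bounds for random signs on an arbitrary graph of bounded degree. If the graph has $n$ vertices then, with high probability, the norm of the signed adjacency matrix is at most $1+\veps$ times the largest eigenvalue of a subgraph with $O(\log n)$ vertices. A similar bound holds for the non-backtracking matrix. We deduce that a random $2$-lift of any large Ramanujan graph of fixed degree is almost Ramanujan. The same is true of its random lifts by any group of order at most $e^{cn}$, and of the random $2$-lifts of non-regular graphs which satisfy the graph Riemann hypothesis and have bounded, evenly spread growth. Finally, for two communities observed through noisy edge labels, we prove that ``spectral redemption'' takes place on every sequence of non-bipartite Ramanujan graphs of fixed degree.
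\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite simple graph with $n\ge2$ vertices and adjacency matrix $A$. Let $\vec E$ be its set of oriented edges $e=(e_1,e_2)$, and set $e^{-1}=(e_2,e_1)$. We write $e\to f$ when $e_2=f_1$ and $f\ne e^{-1}$. The {\em non-backtracking} matrix of $G$ is
$$
B_{ef}=\IND(e\to f),\qquad e,f\in\vec E,
$$
and $\rho(G)$ will denote its spectral radius.

Bordenave, Lelarge and Massouli\'e \cite{BLM} proved that, for an Erd\H{o}s-R\'enyi graph of mean degree $\alpha>1$, one eigenvalue of $B$ is close to $\alpha$ and the others have modulus at most $\sqrt\alpha+o(1)$. They read this as a Ramanujan property, and they showed that planted communities are revealed by the eigenvalues which escape from this disc. Their work suggests a question about deterministic graphs. If random noise is put on the edges of a graph, is the Ramanujan property alone enough to keep the eigenvalues created by the noise inside the disc?

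The difficulty comes from {\em tangles}, the neighborhoods that contain more than one cycle. The path counts of \cite{BLM} are carried out in their absence, which is legitimate for a random graph. A spectral bound does not provide this: an almost Ramanujan graph may even have two vertices with the same neighbors \cite{Kahale}.

We give a positive answer, by means of a path count which makes no assumption on cycles. Informally, our result is the following. Put independent uniform signs on the edges of any graph with degrees at most $d$, where $d$ is fixed. Then, up to a factor $1+\veps$, the signed non-backtracking matrix has spectral radius at most
$$
\sqrt{d-1}\ \vee\ \max\{\rho(F): F\subset G,\ F \hbox{ has at most } C\log n \hbox{ vertices}\},
$$
where $C=C(d,\veps)$. For non-regular graphs, $d-1$ can be replaced by the growth rate, with a constant $C$ which depends on the uniformity of the growth. The signs can be replaced by matrices.

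\subsection*{Random lifts}

The eigenvalues of a signed graph are the new eigenvalues of the associated $2$-lift. Bilu and Linial \cite{BL} proved that a random signing has adjacency norm $O(\sqrt{d\log^3d})$ when the subgraphs of logarithmic size are sparse. The expected norm is now known for every graph up to a constant factor, see Lata{\l}a \cite{Latala}. Agarwal, Chandrasekaran, Kolla and Madan \cite{ACKM} showed that a random $2$-lift of a regular expander increases the largest non-trivial eigenvalue by at most a constant factor. They extended this to cyclic lifts of exponential order.

For bounded degree, the sharp value $2\sqrt{d-1}+o(1)$ was reached by Mohanty, O'Donnell and Paredes \cite{MOP}, under the assumption that there is no tangle at a radius much larger than $(\log\log n)^2$. This is the closest predecessor of our results. Building on it, Jeronimo et al.~\cite{JMOPT} constructed almost Ramanujan abelian lifts of order up to $2^{n^\delta}$, for a small $\delta>0$. Sharp bounds are also known when the degree is much larger than $\log n$ \cite{BvH}, and when the base graph is fixed and the number of sheets grows \cite{Friedman,Bordenave,BC}. The existence of one good signing is a different question. It was settled for bipartite graphs by Marcus, Spielman and Srivastava \cite{MSS}, and the exact bound $2\sqrt{d-1}$ can fail in general \cite{Xu}.

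We obtain the sharp value for {\em every} regular Ramanujan base graph of fixed degree, and for every group of order up to $e^{cn}$. For abelian groups, this range is optimal up to the value of $c$ \cite{ACKM}.

\subsection*{Non-regular Ramanujan graphs}

Two extensions of the Ramanujan property to non-regular graphs are discussed in \cite{BLM}. That of Lubotzky \cite{Lubotzky} compares $A$ with the adjacency operator of the universal cover. The {\em graph Riemann hypothesis} of Stark and Terras (see \cite{Terras}) asks that $B$ have no eigenvalue with modulus strictly between $\sqrt{\rho(G)}$ and $\rho(G)$. McKenzie \cite{McKenzie} has recently proved an Alon-Boppana bound for this second notion. Our results show that both properties, in their asymptotic form, are inherited by random $2$-lifts, provided that the Perron eigenvalue is not carried by a small part of the graph.

\subsection*{Community detection}

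In the censored block model, the vertices of a graph are split into two communities and each edge reports, with some noise, whether its endpoints are in the same one. The ``spectral redemption'' of Krzakala et al.~\cite{redemption} is the success of the non-backtracking spectral method down to the Kesten-Stigum threshold. For this model it is known when the underlying graph is itself random, see Saade et al.~\cite{SKLZ} and Stephan and Massouli\'e \cite{SM}. We prove it on every sequence of non-bipartite regular Ramanujan graphs of fixed degree. The randomness lies here in the labels of the edges, so that our statement complements the theorems of \cite{BLM} and does not contain them.

\subsection*{Organization}

Section \ref{sec:prelim} contains two deterministic estimates on non-backtracking matrices. The main results are stated in Section \ref{sec:main}.

The core of the proof is in Sections \ref{sec:tools} and \ref{sec:paths}. We observe a closed walk at a sparse set of times, chosen so that the graph formed by the observed positions almost contains two disjoint spanning trees. Two trees produce squares of path counts, and sums of such squares are controlled by the spectral radii of small subgraphs. Section \ref{sec:tools} performs the summation without enumerating the self-intersections of the walk, which is what leads to the size $\log n$. Section \ref{sec:paths} chooses the times and proves Theorems \ref{th:NB} and \ref{th:adj}.

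Random lifts are treated in Section \ref{sec:lifts}, and community detection in Section \ref{sec:detect}.

\section{Preliminaries on non-backtracking matrices}\label{sec:prelim}

\subsection{From spectral radius to operator norm}

Let $A_t(x,y)$ be the number of non-backtracking walks with $t$ steps from $x$ to $y$. The matrix $A_t$ is symmetric. For $\kappa\ge2$ and $\alpha\ge1$, we say that $G$ has {\em growth} $(\kappa,\alpha)$ if
$$
\sum_{y}A_t(x,y)\le\kappa\alpha^t\quad\hbox{for all } x\in V,\ t\ge0.
$$
This property passes to subgraphs. It implies that the degrees are at most $\kappa\alpha$, and that a ball of radius $r$ has at most
$$
b_r=\kappa(r+1)\alpha^r
$$
vertices. A graph with degrees at most $d$, where $d\ge2$, has growth $(2,d-1)$.

For $s>0$, let $\tau(s)$ be the maximum of $\rho(F)$ over the subgraphs $F$ of $G$ with at most $s$ vertices. Let $\Lambda(s)$ be the largest adjacency eigenvalue of such a subgraph. Both are $0$ if $s<2$.

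Although $B$ is not normal, its spectral radius controls the norm of $A_t$. The next lemma is an inequality of Haagerup type, proved by repeated squaring in the spirit of \cite{CHH}.

\begin{lemma}\label{le:norm}
If $G$ has growth $(\kappa,\alpha)$ and $\beta\ge\sqrt\alpha\vee\rho(G)$, then $\|A_t\|\le2\kappa(t+1)\beta^t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Concatenate two non-backtracking walks with $t$ steps, and erase the $i$ steps of each which cancel at the junction. What remains is a non-backtracking walk with $2t-2i$ steps. The erased part is a non-backtracking walk with $i$ steps issued from its midpoint. Hence, entrywise,
$$
A_t^2\le\sum_{i=0}^t\kappa\alpha^iA_{2t-2i}.
$$
Set $a_t=\max_{i\le t}\beta^{-i}\|A_i\|$. Since $\|A_t^2\|=\|A_t\|^2$ and $\alpha\le\beta^2$, we get $a_t^2\le\kappa(t+1)a_{2t}$. Thus $c_t=a_t/(2\kappa(t+1))$ satisfies $c_t^2\le c_{2t}$, and $c_t\le(c_{2^kt})^{2^{-k}}$ for all $k$. As $\beta\ge\rho(G)$, the sequence $(c_t)$ grows subexponentially. Letting $k\to\infty$ gives $c_t\le1$.
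\end{proof}

Apply the lemma to the subgraph induced on the $L$-neighborhood of the support of a vector $f$. We find that, with $\beta=\sqrt\alpha\vee\tau(s)$,
\begin{equation}\label{eq:local}
\|A_tf\|\le2\kappa(t+1)\beta^t\|f\|\quad\hbox{whenever } t\le L \hbox{ and } |\mathrm{supp} f|\,b_L\le s.
\end{equation}

\subsection{Small subgraphs under the graph Riemann hypothesis}

Let $Q$ be the diagonal matrix with entries $\deg(x)-1$. The Ihara-Bass formula (see \cite{Terras}) states that
\begin{equation}\label{eq:IB}
\det(I-uB)=(1-u^2)^{|E|-n}\det H(u),\qquad H(u)=I-uA+u^2Q.
\end{equation}
If $G$ is connected and $\rho=\rho(G)>1$, then $\rho$ is an algebraically simple eigenvalue of $B$. This is the Perron-Frobenius theorem applied to the $2$-core of $G$.

We say that $G$ is {\em $\kappa$-balanced} if it has growth $(\kappa,\rho)$ and if
$$
\sum_{x,y}A_t(x,y)\ge n\rho^t/\kappa\quad\hbox{for all } t\ge0.
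$$
Regular graphs of degree at least $3$ are $2$-balanced. The finite covers of a fixed connected graph with $\rho>1$ are all $\kappa$-balanced for the same $\kappa$.

For regular and biregular graphs, bounds of the following kind are due to Kahale \cite{Kahale} and to Hsieh, McKenzie, Mohanty and Paredes \cite{HMMP}.

\begin{proposition}\label{prop:small}
For all $\veps>0$ and $\alpha_0>1$, there exists $C$ such that the following holds. Let $G$ be connected and $\kappa$-balanced, with $1<\rho\le\alpha_0$. If $\beta\ge\sqrt\rho$ and $B$ has no real eigenvalue in $(\beta,\rho)$, then
$$
\tau(\kappa^{-C}n)\le(1+\veps)^3\beta.
$$
\end{proposition}

\begin{proof}
Since $\tau\le\rho$, we may assume that $(1+\veps)^3\beta<\rho$. Set $u=1/((1+\veps)\beta)$. Choose positive integers $r,t=O(\log\kappa)$ such that
$$
\kappa(1+\veps)^{-2r}\le\frac{\veps}{1+\veps}\quad\hbox{and}\quad(1+\veps)^t>4\kappa^2(t+1).
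$$

{\em Step 1: $H(u)$ has at most one non-positive eigenvalue.} The argument is standard, see for example \cite{MRW}. By \eqref{eq:IB}, the only zero of $\det H$ in $(0,u]$ is $1/\rho$, and it is simple. We have $H(0)=I$. If the two smallest eigenvalues of $H(u)$ were non-positive, then by continuity both would vanish at $1/\rho$. The matrix $H(1/\rho)$ would have corank at least two, and the zero would be multiple.

{\em Step 2: let $F$ be a subgraph and $S$ its $r$-neighborhood in $G$. If the principal submatrix of $H(u)$ on $S$ is positive definite, then $\rho(F)\le(1+\veps)^2\beta$.} This submatrix has non-positive off-diagonal entries, so its inverse has non-negative entries. There is thus a vector $h\ge0$, vanishing outside $S$, such that $H(u)h=1$ on $S$. We compare $h$ with the Green function recursion of the universal cover. For $\zeta\in[0,u]^{\vec E}$, define
$$
\Phi(\zeta)_e=\frac{u\,\IND(e_2\in S)}{1+u\sum_{f:e\to f}(u-\zeta_f)},\qquad g(\zeta)_e=h(e_2)-\zeta_eh(e_1).
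$$
Then
$$
g(\Phi(\zeta))_e=\Phi(\zeta)_e\Big(\frac1u+\sum_{f:e\to f}g(\zeta)_f\Big).
$$
Indeed, this is the equation $(H(u)h)(e_2)=1$ if $e_2\in S$, and both sides vanish otherwise.

The map $\Phi$ is monotone and preserves $[0,u]^{\vec E}$. Its iterates from $0$ increase to a fixed point $\zeta$, and the identity shows that $g$ stays non-negative along the way. Consequently, for $g=g(\zeta)$ and $e_2\in S$,
$$
g_e>0,\qquad g_e\ge\zeta_e(Bg)_e,\qquad u-\zeta_e\le u^2\sum_{f:e\to f}(u-\zeta_f).
$$
If $e$ is an oriented edge of $F$, we may iterate the last inequality $r$ times. This gives $u-\zeta_e\le u\kappa(u^2\rho)^r$, whence $\zeta_e\ge u/(1+\veps)$. The restriction of $g$ to $F$ is therefore a positive vector with $B_Fg\le(1+\veps)u^{-1}g$, where $B_F$ is the non-backtracking matrix of $F$. The claim follows.

{\em Step 3.} Let $F$ have at most $\kappa^{-C}n$ vertices. Let $S'$ be its $(2r+1)$-neighborhood and let $F'$ be the subgraph induced on $V\setminus S'$. At most $|S'|(t+1)\kappa^2\rho^t$ non-backtracking walks with $t$ steps meet $S'$. For $C$ large enough, this is less than $n\rho^t/(2\kappa)$. Since $G$ is balanced, the matrix $A_t$ of $F'$ has norm at least $\rho^t/(2\kappa)$. By Lemma \ref{le:norm} and the choice of $t$,
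$$
\rho(F')>\rho/(1+\veps)>(1+\veps)^2\beta.
$$
By Step 2, $H(u)$ is not positive definite on the $r$-neighborhood of $F'$. This set is at distance at least $2$ from the $r$-neighborhood of $F$. By Step 1, $H(u)$ is positive definite on the latter, and Step 2 bounds $\rho(F)$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Arbitrary graphs with random weights}

By {\em random weights} of dimension $N$, we mean random complex $N\times N$ matrices $(U_e)_{e\in\vec E}$ such that $\|U_e\|\le1$ and $U_{e^{-1}}=U_e^*$, independent over the non-oriented edges. They need not have the same law. They are {\em centered} if $\dE U_e=0$, and {\em sign-symmetric} if $U_e$ and $-U_e$ have the same law, for every $e$. We consider the block matrices
$$
(B_U)_{ef}=\IND(e\to f)\,U_f,\qquad(A_U)_{xy}=\IND(\{x,y\}\in E)\,U_{(x,y)},
$$
and we denote by $\rho(B_U)$ the spectral radius of $B_U$.

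\begin{theorem}\label{th:NB}
For all $\veps>0$ and $\alpha_0\ge1$, there exists $C$ such that the following holds. Let $G$ have growth $(\kappa,\alpha)$ with $\alpha\le\alpha_0$, let $s>0$, and let $U$ be random weights of dimension $N$. Assume that either
\begin{enumerate}[(i)]
\item the weights are sign-symmetric, or
\item the weights are centered, and $G$ has at most $\kappa^{-C}s$ cycles of length at most $C\log\kappa$.
\end{enumerate}
Then
$$
\dP\Big(\rho(B_U)>(1+\veps)\big(\sqrt\alpha\vee\tau(s)\big)\Big)\le nN\exp(-\kappa^{-C}s).
$$
\end{theorem}

\begin{theorem}\label{th:adj}
For all $\veps>0$ and $d\ge2$, there exists $c>0$ such that, for every graph with degrees at most $d$, all sign-symmetric random weights of dimension $N$ and all $s>0$,
$$
\dP\big(\|A_U\|>(1+\veps)\Lambda(s)\big)\le nNe^{-cs}.
$$
\end{theorem}

For uniform signs, Theorem \ref{th:adj} has a converse on every graph. A given subgraph with at most $s$ vertices receives only plus signs with probability at least $2^{-ds/2}$, so that
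$$
\dP\big(\|A_U\|\ge\Lambda(s)\big)\ge2^{-ds/2}.
$$

\begin{example}
The theorems apply as soon as $s$ is a large multiple of $\log n$ (for fixed $\kappa$ and $N$), and this order cannot be lowered. Let $G$ be a disjoint union of copies of an almost Ramanujan $d$-regular graph with about $(\log n)/d$ vertices, $d\ge3$. With high probability some copy receives only plus signs, and $\|A_U\|=d$. However $\Lambda(s)\le2\sqrt{d-1}+o(1)$ for $s=o(\log n)$.
\end{example}

\begin{example}
If every ball of radius $r$ contains at most one cycle, then $A_r(x,y)\le2$, so that $\tau(s)\le(2s)^{1/r}$. For fixed $d$, Theorem \ref{th:NB} thus recovers the bound of \cite{MOP}, under the weaker condition $r\gg\log\log n$.
\end{example}

\subsection{Random lifts}

Let a finite group $\Gamma$ act transitively, on the right, on a set $\Omega$ with $N\ge2$ elements. Draw uniform elements $g_e\in\Gamma$, independently over the non-oriented edges, with $g_{e^{-1}}=g_e^{-1}$. The associated {\em random lift} of $G$ has vertex set $V\times\Omega$, and $(e_1,\omega)$ is joined to $(e_2,\omega g_e)$ for all $e$ and $\omega$. The symmetric group gives the usual random $N$-lift. The spectrum of the lift, for $A$ or for $B$, contains that of $G$. The remaining eigenvalues are called {\em new}.

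Let $(G_n)$ be a sequence of connected graphs, where $G_n$ has $n$ vertices and $n$ ranges over an infinite set. We call it {\em asymptotically Ramanujan} if $\rho(G_n)\to\rho\in(1,\infty)$ and if the eigenvalues of $B$ of modulus less than $\rho(G_n)$ have modulus at most $\sqrt\rho+o(1)$. By \eqref{eq:IB}, for $d$-regular graphs this means that the eigenvalues of $A$ other than $\pm d$ have absolute value at most $2\sqrt{d-1}+o(1)$.

\begin{theorem}\label{th:lift}
Let $(G_n)$ be asymptotically Ramanujan, let $G_n$ be $\kappa_n$-balanced, and let $\veps>0$.
\begin{enumerate}[(i)]
\item If $\kappa_n=n^{o(1)}$ then, with high probability, all new non-backtracking eigenvalues of a random $2$-lift of $G_n$ have modulus at most $\sqrt\rho+\veps$.
\item Assume that $\kappa_n$ is bounded and that $G_n$ has $o(n)$ cycles of each fixed length. There is $c>0$ such that, for $n$ large and every transitive action on $N\le e^{cn}$ points, the associated random lift satisfies the same bound with probability at least $1-e^{-cn}$.
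\end{enumerate}
\end{theorem}

For regular graphs, all the side conditions are automatic.

\begin{corollary}\label{cor:regular}
Let $d\ge3$ and $\veps>0$, and let $(G_n)$ be $d$-regular and asymptotically Ramanujan. There is $c>0$ such that, for $n$ large and every transitive action on $N\le e^{cn}$ points, all new adjacency eigenvalues of the random lift have absolute value at most $2\sqrt{d-1}+\veps$, with probability at least $1-e^{-cn}$.

In particular, every finite group $\Gamma\ne\{1\}$ acts by automorphisms on a $d$-regular graph whose eigenvalues, apart from the largest one, obey this bound, the action on the vertices being free with at most $C(d,\veps)\log|\Gamma|$ orbits.
\end{corollary}

The second statement is a bounded degree counterpart of the Alon-Roichman theorem \cite{AR}, with an almost optimal spectral gap. For $2$-lifts, the base graph need not be Ramanujan.

\begin{corollary}\label{cor:two}
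For all $d\ge2$, $\kappa\ge1$ and $\veps>0$, there exists $c>0$ such that the following holds. Let $G$ have degrees at most $d$, and let $\lambda$ be the second largest eigenvalue of $A$. Assume that the largest eigenvalue has a unit eigenvector $\phi$ with $\|\phi\|_\infty^2\le\kappa/n$. Then all new adjacency eigenvalues of a random $2$-lift lie in $[-\lambda-\veps,\lambda+\veps]$, with probability at least $1-ne^{-cn}$.
\end{corollary}

This applies to all regular graphs. It also applies to the covers of a fixed graph, and shows that Lubotzky's Ramanujan property for them is asymptotically inherited by random $2$-lifts.

\subsection{Community detection}

Fix $d\ge3$ and $\theta\in[0,1]$, and set $q=d-1$. Let $\sigma:V\to\{-1,1\}$ be an arbitrary assignment of communities. Independently on each edge $\{x,y\}$, we observe a sign $U_{(x,y)}$ which is equal to $\sigma(x)\sigma(y)$ with probability $(1+\theta)/2$. We set $\chi_\sigma(e)=\sigma(e_2)$, and we order the eigenvalues $\lambda_i(B_U)$ by non-increasing modulus.

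\begin{theorem}\label{th:detect}
Let $(G_n)$ be $d$-regular, non-bipartite and asymptotically Ramanujan. If $\theta^2q\le1$ then, with high probability, $|\lambda_1(B_U)|\le\sqrt q+o(1)$. If $\theta^2q>1$ then, with high probability,
$$
\lambda_1(B_U)=\theta q+o(1)\quad\hbox{and}\quad|\lambda_2(B_U)|\le\sqrt q+o(1),
$$
and a unit eigenvector $\psi$ associated with $\lambda_1(B_U)$ satisfies
$$
\frac{|\langle\psi,\chi_\sigma\rangle|^2}{\|\chi_\sigma\|^2}=\frac{\theta^2q-1}{\theta^2(q-1)}+o(1).
$$
\end{theorem}

The condition $\theta^2q>1$ is the Kesten-Stigum bound for the $d$-regular tree. When it holds, the Cauchy-Schwarz inequality shows that the vector $x\mapsto\sum_{e:e_2=x}\psi(e)$ has at least the above squared correlation with $\sigma$.

\subsection{Notation}

Vectors carry the Euclidean norm and matrices the operator norm. An event holds with high probability if its probability tends to $1$ as $n\to\infty$. The length of a walk is its number of steps, and a closed walk of length $K$ is indexed by $\dZ/K\dZ$. An event has {\em odds} $a$ if its probability is $a/(1+a)$.

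\section{Combinatorial tools: sums over closed sequences}\label{sec:tools}

In this section we fix a vertex $o$, an integer $m\ge1$, a real $D\ge3$, and a symmetric matrix $M$ on $V$ with non-negative entries and positive diagonal. We write $x\sim y$ if $M(x,y)>0$. We assume that
\begin{align}
&\hbox{each row of $M$ has at most $D$ non-zero entries, each at least $1/(2D)$,}\label{eq:H1}\\
&\|Mf\|\le\|f\|\hbox{ whenever }|\mathrm{supp}f|\le m.\label{eq:H2}
\end{align}
The letter $C$ stands here for absolute constants.

A {\em profile} is a function $\mu:V\to\{0,1,\ldots\}$ of total mass $m$ whose support $X$ contains $o$. We set $h=\sqrt\mu$, so that $\|h\|^2=m$, and
$$
\Theta(\mu)=\sum_T\ \prod_{y\in X\setminus\{o\}}M(y,\pi(y))\,h(\pi(y)).
$$
The sum is over the trees $T$ with vertex set $X$, rooted at $o$, and $\pi(y)$ is the parent of $y$ in $T$.

\begin{lemma}\label{le:trees}
We have $\sum_\mu\Theta(\mu)^2\le(C\log D)^{6m}$, where the sum is over all profiles.
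\end{lemma}

The proof borrows two classical devices. A set is summarized by a small random sample, as in the container method \cite{Sapozhenko}. Connected sets are counted as the possible clusters of a percolation, as for lattice animals \cite{Kesten}.

\begin{proof}
Set $R=\lceil\log^2D\rceil$ and $p=R^{-1/2}$. Fix a profile with $\Theta(\mu)>0$. For $y\in X$, rank the vertices $x\in X$ by non-increasing value of $a(y,x)=M(y,x)h(x)$. Call the first $R$ of them {\em principal} for $y$, and let $\Sigma(y)$ be the sum of $a(y,x)$ over the others.

{\em Step 1: a sample.} We claim that there is a set $X_0\subset X$ with $|X_0|\le5pm$ such that $g=M(h\IND_{X_0})$ satisfies
\begin{equation}\label{eq:sample}
g(y)\ge p\,\Sigma(y)/2\quad\hbox{for all } y\in X\setminus X_0.
\end{equation}
Select each vertex of $X$ independently with probability $p$. Let $y$ be such that $\Sigma(y)>0$, and let $a>0$ be the $R$-th largest value of $a(y,\cdot)$. The numbers $a(y,x)\wedge a$ have sum $\Sigma'=Ra+\Sigma(y)$. Their sum over the selected vertices has mean $p\Sigma'$ and variance at most $pa\Sigma'\le p\Sigma'^2/R$. By Chebyshev's inequality, it is less than $p\Sigma'/2$ with probability at most $4/(pR)=4p$. Let $X_0$ consist of the selected vertices and of the vertices $y$ for which this happens. Then \eqref{eq:sample} holds and $\dE|X_0|\le5pm$, which proves the claim.

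{\em Step 2: reduction to one tree.} The {\em pattern} of a tree records, for each $y\ne o$, its parent if this parent is principal for $y$, and a blank otherwise. There are at most $(R+1)^m$ patterns. For a given pattern, let $P$ be the set of vertices with a recorded parent and $P'$ the set of vertices with a blank. The trees with this pattern contribute at most
$$
\prod_{y\in P}a(y,\pi(y))\prod_{y\in P'}\Sigma(y)
$$
to $\Theta(\mu)$. Among the trees with a non-zero contribution, fix a tree $T$ whose pattern maximizes this product.

We bound the factor of a vertex $y\in X_0$ by $(Mh)(y)$. By \eqref{eq:H2} and the inequality $z\le e^z$, the squares of these factors have product at most $e^m$. For $y\in P'\setminus X_0$, we use \eqref{eq:sample}. We obtain
\begin{equation}\label{eq:onetree}
\Theta(\mu)^2\le\big(4eR(R+1)^2\big)^m\,w(\mu),\qquad
w(\mu)=\prod_{y\in P\setminus X_0}M(y,\pi(y))^2\mu(\pi(y))\prod_{y\in P'\setminus X_0}g(y)^2.
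\end{equation}

{\em Step 3: a random cluster.} We now describe a random experiment which does not depend on $\mu$. Give each $x\in V$ an independent mass $\mathbf m(x)$, equal to $i\ge1$ with probability $2^{-i}$. Independently, put each vertex in a set $\mathbf I$ with odds $D^{-2}$. Given these variables, and independently, declare
\begin{itemize}
\item each vertex $y$ open with odds $\big(M(\sqrt{\mathbf m}\,\IND_{\mathbf I})\big)(y)^2$;
\item each ordered pair $(x,y)$ open with odds $M(x,y)^2\,\mathbf m(x)$.
\end{itemize}
A step from $x$ to $y\sim x$ is allowed if $y\in\mathbf I$, or $y$ is open, or $(x,y)$ is open. Let $\mathbf X$ be the set of vertices which can be reached from $o$ by allowed steps.

Return to our profile $\mu$. Let $X'\supset X$ be the set of neighbors of $X$ for the relation $\sim$, and let $X''$ be the set of neighbors of $X'$. Consider the event that
\begin{enumerate}[(a)]
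\item $\mathbf m=\mu$ on $X$;
\item $\mathbf I\cap X''=X_0$;
\item the open vertices of $X'$ are exactly those of $P'\setminus X_0$;
\item the open pairs $(x,y)$ with $x\in X$ are exactly the pairs $(\pi(y),y)$, $y\in P\setminus X_0$.
\end{enumerate}
On this event no allowed step leaves $X$, and every step from a parent to a child in $T$ is allowed. Hence $\mathbf X=X$ and $\mathbf m\IND_{\mathbf X}=\mu$.

For independent events with odds $a_i$, the probability that exactly those with $i\in J$ occur is at least $\exp(-\sum_ia_i)\prod_{i\in J}a_i$. The event (a) has probability $2^{-m}$. The odds involved in (b) have sum at most $m$, since $|X''|\le D^2m$. Given (a) and (b), the odds in (c) are the numbers $g(y)^2$, whose sum is at most $m$ by \eqref{eq:H2}. The odds in (d) have sum $\sum_x\mu(x)\|M\IND_{\{x\}}\|^2\le m$. Therefore
$$
\dP(\mathbf m\IND_{\mathbf X}=\mu)\ge(2e^3)^{-m}D^{-10pm}\,w(\mu)\ge(2e^{13})^{-m}\,w(\mu).
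$$
These events are disjoint for distinct profiles. Thus $\sum_\mu w(\mu)\le(2e^{13})^m$, and \eqref{eq:onetree} concludes the proof.
\end{proof}

Let $(x_i)_{i\in\dZ/m\dZ}$ be a cyclic sequence of vertices, with set of values $X$. Its {\em weight} is $\prod_iM(x_i,x_{i+1})$. It {\em leaves} a set $Y$ at $i$ if $x_i\in Y$ and $x_{i+1}\notin Y$. We call it {\em $\delta$-recurrent} if, in every partition of $X$ into two or more classes, at most $\delta$ classes are left only once.

\begin{proposition}\label{prop:seq}
The $\delta$-recurrent sequences of length $m$ with $x_0=o$ have total weight at most $(2D)^\delta(C\log D)^{6m}$.
\end{proposition}

\begin{proof}
We use the forest packing theorem of Tutte and Nash-Williams, in the following form \cite[Chapter 51]{Schrijver}. In a multigraph on $X$, the largest size of a union of two edge-disjoint forests is the minimum, over the partitions $\mathcal P$ of $X$, of
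$$
\#\{\hbox{edges joining distinct classes of }\mathcal P\}+2(|X|-|\mathcal P|).
$$
Apply this to the connected multigraph formed by the $m$ steps of a $\delta$-recurrent sequence of positive weight. A partition with $|\mathcal P|\ge2$ is crossed by at least $2|\mathcal P|-\delta$ steps. So there are two disjoint forests of steps with at least $2(|X|-1)-\delta$ edges in total. We complete them into spanning trees $T_1,T_2$ of the multigraph, no longer disjoint, by adding at most $\delta$ edges in total.

Let $\mu(x)$ be the number of visits to $x$, and $\nu(x,y)$ the number of steps from $x$ to $y$. A sequence is determined by $o$ and by the ordered list of successors of each vertex. Hence at most $\prod_x\mu(x)!/\prod_{x,y}\nu(x,y)!$ sequences have a given $\nu$. Moreover, as both marginals of $\nu$ equal $\mu$,
$$
\prod_x\mu(x)!\le\prod_{x\in X}\mu(x)^{\mu(x)}=\prod_{x,y\in X}\big(h(x)h(y)\big)^{\nu(x,y)}.
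$$
Set $\tilde M(x,y)=h(x)M(x,y)h(y)$. The sequences with a given $\nu$ have total weight at most
$$
\prod_{x,y\in X}\frac{\tilde M(x,y)^{\nu(x,y)}}{\nu(x,y)!}
\le(2D)^\delta\prod_{\{x,y\}\in T_1}\tilde M(x,y)\prod_{\{x,y\}\in T_2}\tilde M(x,y)\prod_{x,y\in X}\frac{\tilde M(x,y)^{\nu'(x,y)}}{\nu'(x,y)!}.
$$
Here $\nu'$ counts the steps outside the two forests, and we used \eqref{eq:H1} for the added edges.

Given $T_1,T_2$ and $\nu'$, there are at most $9^m$ choices for $\nu$, because each edge of a tree is either absent from its forest or present with one of two orientations. For fixed $\mu$, the sum of the last product over all $\nu'$ is $\exp\langle h,Mh\rangle\le e^m$. The sum over $T_1$ and $T_2$ of the two other products is at most $\Theta(\mu)^2\prod_{y\in X}\mu(y)\le e^m\Theta(\mu)^2$. It remains to apply Lemma \ref{le:trees}.
\end{proof}

\section{Proof of Theorems \ref{th:NB} and \ref{th:adj}: path counts}\label{sec:paths}

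Let $G$ have growth $(\kappa,\alpha)$, with $\alpha\le\alpha_0$, and at least one edge. Constants $C_0$ depend only on $\alpha_0$ and may increase from line to line. We treat two settings together.
\begin{itemize}
\item For Theorem \ref{th:NB}, a walk is {\em admissible} if it is non-backtracking. We set $W_t=A_t$ and $\beta=\sqrt\alpha\vee\tau(s)$.
\item For Theorem \ref{th:adj}, all walks are admissible and $(\kappa,\alpha)=(2,d-1)$. We set $W_t=A^t$ and $\beta=\Lambda(s)$.
\end{itemize}
In both settings $W_t$ is symmetric, counts admissible walks, and satisfies \eqref{eq:local} in place of $A_t$.

\subsection{Closed walks with few bad blocks}

Let $j,\ell$ be positive integers with $\ell\ge\log\kappa$, and let $K$ be a positive multiple of $j\ell$. We cut a closed walk of length $K$, starting from time $0$, into {\em blocks} of $\ell$ steps. We group them into {\em superblocks} of $j$ consecutive blocks. A block is {\em linked} if one of its edges is also traversed, in either direction, in another superblock. It is {\em bad} if it is not linked and its endpoints are at distance more than $\ell/j$ in $G$. We set
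$$
\eta(j,\ell)=\frac1j+\frac{\log(\kappa j\ell)}{\ell}.
$$

\begin{proposition}\label{prop:count}
Assume that $3Kb_{j\ell}\le s$. The number of closed walks of length $K$ from a given vertex, whose superblocks are admissible and which have at most $K/(j\ell)$ bad blocks, is at most $(e^{C_0\eta(j,\ell)}\beta)^K$.
\end{proposition}

\begin{proof}
Let $\gamma$ be such a walk. Let $J$ consist of the multiples of $j\ell$ and of the starting times of the bad blocks. Then $|J|\le\delta:=2K/(j\ell)$. For each linked block, choose a time $t$ of this block and a time $t'$ of another superblock such that $\gamma_t=\gamma_{t'}$, endpoints being allowed. We call $t$ and $t'$ twins. The {\em marks} are the times of $J$ and all these twins. There are at most $3K/\ell$ marks.

Consider the portion of $\gamma$ between two consecutive marks. It lies within a superblock, so it is admissible and has length at most $L=j\ell$. The blocks that it meets, except the first and the last, contain no mark. They are neither linked nor bad, so each of them moves the walk by at most $\ell/j$. Hence the endpoints of the portion are at distance at most $3\ell$.

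The cyclic sequence of the positions of $\gamma$ at the marks is $\delta$-recurrent. Indeed, consider a class of a partition which is left only once. The marks at which $\gamma$ is in this class are exactly the marks of some arc of $\dZ/K\dZ$. Take one of them. If it is not in $J$, then the arc also contains its twin, and thus contains an endpoint of a superblock. In all cases $\gamma_t$ is in the class for some $t\in J$. So there are at most $\delta$ such classes.

Now set $D=b_{3\ell}$ and
$$
M(x,y)=\IND\big(\mathrm{dist}(x,y)\le3\ell\big)\Big(\frac1{2D}+\frac1{8\kappa L^2}\sum_{t=1}^L\beta^{-t}W_t(x,y)\Big).
$$
This matrix satisfies \eqref{eq:H1}. It satisfies \eqref{eq:H2} for every $m\le3K$: the first term has norm at most $1/2$, and the second is handled by \eqref{eq:local} and $\sum_{t=1}^L2\kappa(t+1)\le4\kappa L^2$.

The number of walks which produce a given sequence $(x_i)$ of length $m$ is at most
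$$
\sum_{\substack{1\le t_i\le L\\ \sum_it_i=K}}\ \prod_iW_{t_i}(x_i,x_{i+1})\le\beta^K(8\kappa L^2)^m\prod_iM(x_i,x_{i+1}).
$$
We apply Proposition \ref{prop:seq} and sum over $m\le3K/\ell$. The number of walks is at most
$$
\beta^K(2D)^{2K/(j\ell)}(C\kappa L\log D)^{18K/\ell}.
$$
Since $\ell\ge\log\kappa$, we have $\log(2D)\le C_0\ell$, and the statement follows.
\end{proof}

\subsection{Sign-symmetric weights}

\begin{proof}[Proof of Theorem \ref{th:NB}(i) and of Theorem \ref{th:adj}]
Let $j\ge2$ be an integer and $\ell_0=\lceil C_1\log\kappa\rceil$, with $C_1\ge1$. Taking $j$ and then $C_1$ large makes $\eta=\eta(j,\ell_0)$ arbitrarily small, uniformly in $\kappa\ge2$. Set
$$
\ell_i=j^i\ell_0,\qquad T=\ell_{j^2},\qquad k=\Big\lfloor\frac{s}{6Tb_T}\Big\rfloor,\qquad K=2kT.
$$
We have $\eta(j,\ell_i)\le\eta$ for all $i$. Assume first that $k\ge1$.

The entry $(B_U^T)_{ef}$ is the sum of the products $U_{g_1}\cdots U_{g_T}$ over $e\to g_1\to\cdots\to g_T=f$. Taking the adjoint of such a product reverses the walk. Therefore $\tr\,(B_U^TB_U^{T*})^k$ is a sum of traces of products of weights along closed walks of length $K$, each made of $2k$ non-backtracking pieces of length $T$. A given closed walk appears at most $(\kappa\alpha)^k$ times, since it determines all the indices except the first endpoints of the $k$ row indices. By sign-symmetry, its term has mean zero unless the walk is {\em even}, that is, traverses every non-oriented edge an even number of times. Each term has modulus at most $N$.

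We claim that for every even walk there is $i<j^2$ such that, with blocks of length $\ell_i$, at most $K/(j\ell_i)$ blocks are bad. Call an edge odd in a block if the block traverses it an odd number of times. Let $O_i$ be the number of pairs formed by a block of length $\ell_i$ and an edge which is odd in it. An edge which is odd in a superblock is odd in one of its blocks. Hence $K\ge O_0\ge\cdots\ge O_{j^2}\ge0$, and
$$
O_i-O_{i+1}\le K/j^2\quad\hbox{for some } i<j^2.
$$
Fix this $i$. The odd edges of a block contain a path between its endpoints, so a bad block has more than $\ell_i/j$ of them. These edges are traversed only within its superblock, and so they are even in the superblock. Among the $O_i$ pairs, at least $O_{i+1}$ involve an edge which is odd in the superblock. Thus the bad blocks account for at most $K/j^2$ pairs, which proves the claim.

Each superblock lies within one of the $2k$ pieces and is admissible. Proposition \ref{prop:count}, applied for each $i<j^2$, gives
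$$
\dE\|B_U^T\|^{2k}\le\dE\,\tr\,(B_U^TB_U^{T*})^k\le nN(\kappa\alpha)^kj^2(e^{C_0\eta}\beta)^{2kT}.
$$
By Markov's inequality, with probability at least $1-nNe^{-2k}$,
$$
\rho(B_U)\le\|B_U^T\|^{1/T}\le(ej\sqrt{\kappa\alpha})^{1/T}e^{C_0\eta}\beta.
$$
We fix $j$ and $C_1$, depending on $\veps$ and $\alpha_0$ only, so that the right-hand side is at most $(1+\veps)\beta$. Then $T=O(\log\kappa)$, and $12Tb_T\le\kappa^C$ for a suitable $C$. As $k\ge1$, we get $2k\ge\kappa^{-C}s$, which is the desired bound. If $k=0$, then $\kappa^{-C}s<1/2$ and the bound is trivial, because $n\ge2$.

For Theorem \ref{th:adj}, we apply the same argument to $\dE\|A_U\|^K\le\dE\,\tr A_U^K$.
\end{proof}

\subsection{General weights}

We now work in the non-backtracking setting, with arbitrary random weights. Let $\bar B$ be the matrix $B_U$ with each $U_e$ replaced by $\dE U_e$, and set
$$
\Delta_\ell=B_U^\ell-\bar B^\ell.
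$$

\begin{proposition}\label{prop:centered}
Let $j,k,\ell$ be positive integers with $\ell\ge\log\kappa$, and let $T=j\ell$. Assume that $G$ has $z$ cycles of length at most $T$, and that $6(k+z)Tb_T^2\le s$. Then, with probability at least $1-nNe^{-2k}$,
$$
\|\Delta_\ell^j\|\le(e^{C_0\eta(j,\ell)}\beta)^{T}.
$$
\end{proposition}

\begin{proof}
The entry $(\Delta_\ell^j)_{ef}$ is a sum over the walks $e\to g_1\to\cdots\to g_T=f$. The term of a walk is a product of $j$ factors, one per block. Each factor is the product of the weights along the block minus the product of their means, and has norm at most $2$.

Suppose first that $z=0$. Then a non-backtracking walk of length $T$ repeats no edge, and each factor has mean zero. We expand $\tr\,(\Delta_\ell^j\Delta_\ell^{j*})^k$ as above, the $2k$ pieces being the superblocks. By independence, a term has mean zero unless every block shares an edge with another block. That other block lies in another superblock, so all blocks are linked. By Proposition \ref{prop:count},
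$$
\dE\|\Delta_\ell^j\|^{2k}\le nN(\kappa\alpha)^k2^{2kj}(e^{C_0\eta(j,\ell)}\beta)^{2kT}.
$$
Markov's inequality gives the statement, with a larger $C_0$.

In general, let $G'$ be obtained by deleting one edge from each cycle of length at most $T$. Let $S$ be the $T$-neighborhood of the endpoints of the deleted edges, so that $|S|\le2zb_T$. The rows of $\Delta_\ell^j$ with $e_2\notin S$ are the same in $G$ and in $G'$. Their contribution to the norm is bounded by the first case, applied to $G'$. In the other rows, we use $\|(\Delta_\ell^j)_{ef}\|\le2^jA_T(e_2,f_2)$. By \eqref{eq:local} and the bound $\kappa\alpha$ on the degrees, these rows form a matrix of norm at most $2^{j+1}\kappa^2\alpha(T+1)\beta^T$. This is absorbed by increasing $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:NB}(ii)]
For centered weights, $\Delta_\ell^j=B_U^{T}$. Choose $j$ and $\ell=\lceil C_1\log\kappa\rceil$ such that $e^{C_0\eta(j,\ell)}\le1+\veps$. Choose $C$ such that $T\le C\log\kappa$ and $24Tb_T^2\le\kappa^C$. Proposition \ref{prop:centered} applies with $k=\lfloor s/(12Tb_T^2)\rfloor$ and gives the bound. As before, the case $k=0$ is trivial.
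\end{proof}

\section{Random lifts: proof of Theorem \ref{th:lift} and its corollaries}\label{sec:lifts}

Let $U_e$ be the restriction of the permutation matrix of $g_e$ to the vectors of $\mathbb C^\Omega$ with zero sum. The new eigenvalues of the lift are those of $B_U$, or of $A_U$. These weights are centered, because the action is transitive. For $N=2$ they are uniform signs.

\begin{proof}[Proof of Theorem \ref{th:lift}]
Fix $\veps'>0$. For $n$ large, Proposition \ref{prop:small} applies with $\beta=(1+\veps')\sqrt{\rho(G_n)}$. It gives $\tau(s)\le(1+\veps')^4\sqrt{\rho(G_n)}$ for $s=\kappa_n^{-C}n$. We use Theorem \ref{th:NB} with this $s$ and $\alpha=\rho(G_n)$. Its assumption (i) holds in case (i), and its assumption (ii) holds for $n$ large in case (ii). We obtain, for a constant $C'$,
$$
\dP\Big(\rho(B_U)>(1+\veps')^5\sqrt{\rho(G_n)}\Big)\le nN\exp(-\kappa_n^{-C'}n).
$$
Both statements follow by taking $\veps'$ small.
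\end{proof}

We shall use the following consequence of the measurable Kesten theorem of Ab\'ert, Glasner and Vir\'ag \cite{AGV}: {\em a $d$-regular asymptotically Ramanujan sequence has $o(n)$ cycles of each fixed length.}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
By the result just quoted, Theorem \ref{th:lift}(ii) applies with $\kappa_n=2$. Compare \eqref{eq:IB} for the lift and for $G_n$. If $\lambda$ is a new adjacency eigenvalue with $|\lambda|>2\sqrt{d-1}$, then the root of $z^2-\lambda z+d-1$ of larger modulus is a new non-backtracking eigenvalue. Since $|\lambda|=|z|+(d-1)/|z|$, the first statement follows.

By Friedman's theorem \cite{Friedman}, there is a non-bipartite $d$-regular asymptotically Ramanujan sequence indexed by all large even integers. Choose $n=O(\log|\Gamma|)$ large enough for the first statement to apply to the action of $\Gamma$ on itself. Left multiplication is then a free action on the lift, with $n$ orbits.
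\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
By taking $c$ small, we may assume that $n>d+1$. Then $G$ has two non-adjacent vertices, and $\lambda\ge0$ by interlacing. If a unit vector $f$ is supported on at most $s$ vertices, then
$$
\langle f,Af\rangle\le\lambda+d\,\langle f,\phi\rangle^2\le\lambda+d\kappa s/n.
$$
Hence $\Lambda(s)\le\lambda+\veps/2$ for $s=\veps n/(2d\kappa)$. We apply Theorem \ref{th:adj} with $\veps/(2d)$ in place of $\veps$.
\end{proof}

\section{Community detection: proof of Theorem \ref{th:detect}}\label{sec:detect}

Conjugating by the diagonal matrix with entries $\chi_\sigma(e)$, we may assume that $\sigma\equiv1$. The weights are then independent signs with mean $\theta$. Let $\xi$ be the positive constant unit vector on $\vec E$, and set
$$
Z=B_U,\qquad Y=Z-\theta B,\qquad\mu=\theta q.
$$
Note that $B\xi=q\xi$ and $Z\xi=\mu\xi+Y\xi$. For a bounded sequence of matrices $X=(X_n)$, we write $\|X\|_*=\limsup_n\|X_n\|$.

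\subsection{Three estimates}

First, by \cite[Proposition 3.1]{LP}, the matrix $B$ of a connected regular graph is unitarily similar to a block diagonal matrix with triangular blocks of size at most $2$, one block being the scalar $q$ which corresponds to $\xi$. In our case the other diagonal entries have modulus at most $\sqrt q+o(1)$, and all entries are bounded by $\|B\|=q$. Therefore
\begin{equation}\label{eq:E1}
\|B^\ell-q^\ell\xi\xi^*\|_*\le(1+\ell\sqrt q)\,q^{\ell/2}.
\end{equation}

Second, fix $j$ and $\ell$. By \cite{AGV}, Proposition \ref{prop:centered} applies with $k=\lceil\log n\rceil$ and some $s=o(n)$. By Proposition \ref{prop:small}, $\tau(s)\le\sqrt q+o(1)$. Hence, with high probability, $\Delta_\ell=Z^\ell-\theta^\ell B^\ell$ satisfies
\begin{equation}\label{eq:E2}
\|\Delta_\ell^j\|\le e^{C_0\ell}(2j\ell)^{C_0j}q^{j\ell/2}+o(1).
\end{equation}

The third estimate is the usual Kesten-Stigum computation, as in the local analysis of \cite{BLM}. Let $w$ be a product of $t\ge0$ factors, each equal to $Z$ or $B$. Then, in probability, for $i\ne i'$,
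\begin{equation}\label{eq:E3}
\|wY\xi\|^2\to(1-\theta^2)q^{t+1},\qquad\langle\xi,Z^iY\xi\rangle\to0,\qquad\langle Z^iY\xi,Z^{i'}Y\xi\rangle\to0.
\end{equation}
Indeed, $|\vec E|^{1/2}(wY\xi)(e)$ is a sum over the $q^{t+1}$ walks $e\to g_1\to\cdots\to g_{t+1}$. The term of a walk is $U_{g_{t+1}}-\theta$ times a product of signs of earlier edges. For all but $o(n)$ edges $e$, the relevant neighborhood is a tree. The terms are then centered, have variance $1-\theta^2$, and are uncorrelated for distinct walks of any lengths. This gives the limits of the expectations in \eqref{eq:E3}. Each of the three quantities is an average over $e$ of bounded functions of the signs at bounded distance from $e$. Its variance is thus $O(1/n)$.

To prove convergence in probability, it suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely. By a diagonal extraction, we may therefore assume that the countably many statements \eqref{eq:E2} and \eqref{eq:E3} hold almost surely, and fix such an outcome. The rest of the proof is deterministic.

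\subsection{Removing a finite rank part}

Let $\cF$ be the vector space of finite sums of sequences $vy^*$. Here $y$ is any bounded sequence of vectors, and $v$ is either $\xi$ or a vector $wY\xi$ as above. This space is stable under left multiplication by $Z$ and $B$, and under right multiplication by any bounded sequence. It follows that
$$
[X]=\inf_{F\in\cF}\|X-F\|_*
$$
is a submultiplicative seminorm on the non-commutative polynomials in $Z$ and $B$.

\begin{lemma}\label{le:ess}
We have $\lim_{t\to\infty}[Z^t]^{1/t}\le\sqrt q$.
\end{lemma}

\begin{proof}
By submultiplicativity, the limit $r$ exists and $[Z^t]\ge r^t$ for all $t$. Suppose that $r>\sqrt q$. By \eqref{eq:E1}, we have $[B^\ell]\le e^{o(\ell)}q^{\ell/2}$. Hence both $[Z^\ell]$ and $[\Delta_\ell]$ are at most $e^{o(\ell)}r^\ell$. We use the identity
$$
Z^{j\ell}=\Delta_\ell^j+\sum_{i=0}^{j-1}Z^{i\ell}\,\theta^\ell B^\ell\,\Delta_\ell^{j-1-i}
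$$
together with \eqref{eq:E2}. For fixed $j$, taking $\ell$-th roots and letting $\ell\to\infty$ gives
$$
r^j\le\big(e^{C_0}q^{j/2}\big)\vee\big(r^{j-1}\sqrt q\big).
$$
This is false for $j$ large.
\end{proof}

Fix $b>\sqrt q$. By Lemma \ref{le:ess}, for every large $t$ we can write
\begin{equation}\label{eq:split}
Z^t=F+R,\qquad F\in\cF,\quad\|R\|_*\le b^t/2.
\end{equation}
By \eqref{eq:E3} and $(Z-\mu)\xi=Y\xi$, there is a constant $C_F$ such that $\|(Z-\mu)Z^iF\|_*\le C_Fq^{i/2}$ for all $i$. So the numbers $a_i=b^{-i}\|(Z-\mu)Z^i\|_*$ satisfy $a_{i+t}\le C_F+a_i/2$. They are therefore bounded, that is,
\begin{equation}\label{eq:poly}
\|(Z-\mu)Z^i\|_*\le C_b\,b^i\quad\hbox{for all } i\ge0.
\end{equation}
If $z$ is a limit point of eigenvalues of $Z$ as $n\to\infty$, then $|z-\mu||z|^i\le C_bb^i$ for all $i$. Since $b>\sqrt q$ is arbitrary,
\begin{equation}\label{eq:dichotomy}
z=\mu\quad\hbox{or}\quad|z|\le\sqrt q.
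\end{equation}
This proves the theorem when $\theta^2q\le1$.

\subsection{The informative eigenvalue}

Assume now that $\mu>\sqrt q$, and take $b<\mu$. Set $P_i=\mu^{-i}Z^i$. By \eqref{eq:poly}, $(P_i)$ is a Cauchy sequence for $\|\cdot\|_*$. In particular it is bounded, and $\|P_i^2-P_i\|_*=\|P_{2i}-P_i\|_*\to0$ as $i\to\infty$.

By \eqref{eq:split}, $P_{i+t}=\mu^{-t}P_iF+\mu^{-t}P_iR$. The second term is $O((b/\mu)^t)$, uniformly in $i$. By \eqref{eq:E3}, the first term is of the form $P_i\xi y^*$ up to an error which, for fixed $t$, vanishes as $i\to\infty$. As $t$ is arbitrarily large, the second singular value of $P_i$ tends to $0$ when $n\to\infty$ and then $i\to\infty$.

On the other hand, $P_i\xi=\xi+\sum_{a=1}^{i}\mu^{-a}Z^{a-1}Y\xi$. So \eqref{eq:E3} gives, as $n\to\infty$,
\begin{equation}\label{eq:overlap}
\langle\xi,P_i\xi\rangle\to1,\qquad\|P_i\xi\|^2\to1+(1-\theta^2)\sum_{a=1}^i(\theta^2q)^{-a}.
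\end{equation}

For $i$ large and then $n$ large, the binomial series defines the matrix
$$
\Pi_i=\tfrac12I+\big(P_i-\tfrac12I\big)\big(I+4(P_i^2-P_i)\big)^{-1/2}.
$$
It commutes with $Z$. It satisfies $\Pi_i^2=\Pi_i$, because $(2P_i-I)^2=I+4(P_i^2-P_i)$. Moreover $\|\Pi_i-P_i\|_*\to0$ as $i\to\infty$. The non-zero singular values of an idempotent are at least $1$, so $\Pi_i$ has rank at most one. By \eqref{eq:overlap}, it has rank exactly one and its range is spanned by $\Pi_i\xi$.

Fix $i$ so large that, in addition, $\|\Pi_i-P_i\|_*<1/2$ and $2^{-1/i}\mu>\sqrt q$. On the kernel of $\Pi_i$, the eigenvalues of $Z$ have modulus at most $2^{-1/i}\mu$. On its range, the eigenvalue of $Z$ has modulus at least $2^{-1/i}\mu$. By \eqref{eq:dichotomy}, the former have modulus at most $\sqrt q+o(1)$, and the latter converges to $\mu$.

Finally, for every large $i$, the eigenvector $\psi$ is proportional to $\Pi_i\xi$ when $n$ is large. Letting $n\to\infty$ and then $i\to\infty$, we deduce from \eqref{eq:overlap} that
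$$
|\langle\psi,\xi\rangle|^2\to\Big(1+\frac{1-\theta^2}{\theta^2q-1}\Big)^{-1}=\frac{\theta^2q-1}{\theta^2(q-1)}.
$$
Theorem \ref{th:detect} is proved. \qed

\end{document}
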